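# The Price of Second Order Statistics in Visual Search: Tight Bounds under Exponential Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic model of inner-scene similarity describes the identities of $n$ candidates only by their means and covariances. We ask how much slower a search based on this description must be than one that knows the whole distribution. The features lie in a Euclidean ball of fixed dimension $m$, and the labels form a binary random field on that ball, with a fixed mean and exponential correlation. The cost is the expected number of queries until the first target, given that one is present. We prove that the best ratio that can be guaranteed over all candidate sets is $\Theta(\sqrt{\log n})$ for $m=1$ and $\Theta(n^{1-1/m})$ for $m\ge2$. It is attained by a greedy rule based on convex hulls. For $m\ge2$, both algorithms of Avraham and Lindenbaum miss this bound by a power of $n$. The worst-case ratio of FLNN is $\Omega(n^{1-1/(2m-1)})$, and that of VSLE, which was designed for this covariance, is $\Theta(n)$.

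## 1 Introduction

A visual search system passes candidate sub-images to an expensive recognizer, and its efficiency depends on the order in which it does so. Avraham and Lindenbaum [1] proposed to choose this order from the similarities between the candidates. In their deterministic model, a metric cover measures the difficulty of the task, and the farthest labeled nearest neighbor algorithm (FLNN) is optimal in the worst case. In their stochastic model, the labels are binary variables whose covariance decays with feature distance, exponentially in their implementation. The VSLE algorithm then queries the candidate with the largest linear estimate of its label. They prove no bound for the stochastic model.

Much is known when the joint distribution of the labels is available. Finding the first target is then the min-sum set cover problem, for which the greedy order is a 4-approximation [7]. Extensions use samples from the distribution or a joint probability oracle [4,8]. A covariance supplies neither, and very different binary fields can share the exponential one [12]. Closest to our question, Megow, Stein and Verschae [11] compare a searcher who knows some moments with one who knows the distribution, and we use the same criterion. Their problem is binary search for a single target, and their moments are those of the target's position. For search from label covariances we know of no earlier bound on this ratio other than the trivial one, $n$.

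Here we determine the order of the ratio under exponential correlation, in every fixed dimension. The upper bound uses a property of binary labels that linear estimation ignores. The probability that a point is a target while a neighbor at distance $r$ is not has order $r$. The probability that it is a target while several points *surrounding* it at distance $r$ are not is only $O(r^2)$. The search should therefore try to enclose the unlabeled candidates. For the lower bound, we hide small target regions in an unknown part of the feature space while keeping every mean and covariance exactly as prescribed.

**Paper outline:** Sect. 2 defines the model. Sect. 3 states the main theorem and proves the lower bound. Sect. 4 gives the algorithm that meets it. Sect. 5 analyzes FLNN and VSLE.

## 2 Framework

### 2.1 The Context – Candidates and Label Fields

Let $B(x,r)$ denote a closed ball in $\mathbb R^m$, and let $\Omega=B(0,1)$ be the feature space. A *candidate set* is a set $X\subset\Omega$ of $n\ge2$ points with diameter 1. This corresponds to the normalization by $d_{\max}$ in [1]. Fix a prior $p\in(0,1)$.

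**Definition 1.** *A family of $\{0,1\}$-valued random variables $l(x)$, $x\in\Omega$, is an 'admissible field' if*
$$E\,l(x)=p,\qquad \operatorname{cov}(l(x),l(y))=p(1-p)e^{-|x-y|}.$$

The targets are the points with $l(x)=1$. The field is defined on all of $\Omega$, so the model holds consistently for whichever candidates appear in the scene.

We call $\Pr(l(x)\ne l(y))$ the *variogram*. A field is admissible exactly when its mean is $p$ and its variogram is $D(|x-y|)$, where
$$D(r)=2p(1-p)(1-e^{-r}).$$

### 2.2 Measures of Performance

Until it finds a target, an algorithm receives only negative answers. An algorithm $A$ is therefore an ordering of $X$, possibly random, that is independent of the labels. Let $\tau$ be the position of the first target, with $\tau=0$ if $X$ contains none. Put
$$\operatorname{cost}(A,X,l)=E[\tau\mid X\text{ contains a target}].$$
The conditioning event has probability at least $p$, so $E\tau\le\operatorname{cost}\le E\tau/p$. Let $\operatorname{opt}(X,l)\ge1$ be the least cost of an ordering chosen with knowledge of the law of $l$.

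**Definition 2.** *The 'ratio' of $A$ on $X$ is the supremum of $\operatorname{cost}(A,X,l)/\operatorname{opt}(X,l)$ over admissible fields. The 'price of second order statistics' is the supremum, over candidate sets of size $n$, of the best ratio of an algorithm.*

Two orderings can be alternated, at the expense of at most twice the smaller of their search times. Below, $c$ and $C$ are positive constants that may depend on $m$ and $p$, unless stated otherwise, and $\asymp$ means equality up to such constants.

## 3 Bounds on Search from Second Order Statistics

Let
$$\Phi(n)=\begin{cases}\sqrt{\log n},&m=1,\\ n^{1-1/m},&m\ge2.\end{cases}$$

**Theorem 1.** *For fixed $m$ and $p$, the price of second order statistics is $\Theta(\Phi(n))$. More precisely:*

1. *For all large $n$ there is a candidate set $X$ of size $n$ such that, for every randomized algorithm $A$, some admissible field has $\operatorname{opt}(X,l)\le C$ and $\operatorname{cost}(A,X,l)\ge c\,\Phi(n)$.*
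2. *There is an algorithm $A$, which does not use $p$, such that every candidate set and every admissible field satisfy*
$$\operatorname{cost}(A,X,l)\le C\,\Phi(n)\sqrt{\operatorname{opt}(X,l)}.$$
*Here $C$ depends only on $m$.*

This section proves part 1. We describe a field by the law of its target set $T\subset\Omega$. Mass, mean and variogram are linear in this law, so they are defined for any finite measure on sets. Replacing $T$ by its complement, on any event, leaves the variogram unchanged.

We first construct a law that contains many small balls. We then complete it to an admissible law under which the search is fast. Finally, we turn chosen balls into entire target sets without changing the second order statistics.

### 3.1 Candidates and Mosaics

**Candidates.** Let $U=B(0,1/8)$, and let $Q\subset B(0,1/16)$ be the cube of side $s=1/(8\sqrt m)$ centered at 0. Put $a_1=e_1/2$, $a_2=-e_1/2$ and $a_3=e_1/4$. These three points lie outside $U$.

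For a constant $\eta\le1/8$, fixed in Lemma 2, choose a finite set $N\subset B(0,1/2)$ of *anchors*. It contains $a_1,a_2,a_3$ and meets every ball of radius $\eta$ inside $B(0,1/2)$.

Let $G$ be the finest dyadic grid of $Q$ with at most $n/2$ points, and let $\delta\asymp n^{-1/m}$ be $\sqrt m$ times its spacing. We consider candidate sets with
$$N\cup G\subset X\subset N\cup U.\tag{1}$$

Suppose that the grid points in a ball $B(y,L)\subset Q$ are listed from the coarser dyadic subgrids to the finer ones. Then every ball of radius $\rho\ge\delta$ inside $B(y,L)$ is hit within $C(L/\rho)^m$ queries. Listing all of $G$ in this way hits every such ball inside $Q$ within $C\rho^{-m}$ queries.

The *default order* lists $N$, then $G$ from coarse to fine, and then the remaining candidates. A nonnegative measure $\mu$ is *easy* if the default order has $\int\tau\,d\mu\le C$, uniformly in $n$ and in $X$ satisfying (1).

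**Mosaics.** We use the classical hyperplane construction of exponential correlations [13]. Draw $k$ independent hyperplanes $\{\langle u,x\rangle=t\}$, with $u$ uniform on the unit sphere and $t$ uniform on $[-2,2]$. Declare each cell a target independently with probability $p$, and call the resulting law $M_k$. We ignore cell boundaries, since a given point almost surely avoids them.

One hyperplane separates $x,y\in B(0,2)$ with probability $\kappa|x-y|$, where $\kappa=E|u_1|/4$. Hence, on $B(0,2)$, the law $M_k$ has mean $p$ and variogram
$$D_k(r)=2p(1-p)\bigl(1-(1-\kappa r)^k\bigr).$$
If $\pi_k$ are the Poisson probabilities with parameter $1/\kappa$, then $\sum_k\pi_kD_k=D$. Thus $\sum_k\pi_kM_k$ is admissible.

### 3.2 A Law Containing Small Balls

Choose $R$ uniformly in $(0,1)$. Let $Z=1$ for odd $m$. For even $m$, let $Z=\sqrt{1-\xi^2}$ with $\xi$ uniform in $(0,1)$. Rotate and shift the lattice $4R\,\mathbb Z^m$ uniformly at random, and center a ball of radius $RZ$ at every lattice point. We call this family the *packing*.

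Next choose $j$ uniformly in $\{1,2,3\}$, and activate the balls independently with probability $j\theta$, where $\theta=R/3$. Let $Y$ be the union of the active balls.

Finally, draw independently a set $F$ with law $M_2$ and a uniform index $i\in\{1,2,3\}$. Let $T$ be the symmetric difference $Y\triangle F$ or its complement, whichever contains $a_i$. Denote the law of $T$ by $\mathcal S$.

**Lemma 1.** *There is a polynomial $W$ with $W(0)=0$ such that, on $\Omega$, the law $\mathcal S$ has variogram $W(|x-y|)$ and mean $1-\frac13\sum_iW(|x-a_i|)$.*

**Proof:** Let $r=|x-y|\le2$. Given $R$, the probability that $x$ and $y$ lie in the same ball of the packing is $f(r/R)$, where $f(t)=0$ for $t\ge2$ and
$$f(t)=c\int_{t/2}^1(1-v^2)^{\lfloor m/2\rfloor}\,dv\qquad(0\le t\le2).$$
For odd $m$, this is the formula for the volume of the intersection of two balls. For even $m$, averaging over $\xi$ integrates the slices of that intersection in dimension $m+1$. On $[0,2]$, $f$ is a polynomial with no quadratic term.

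By scaling and isotropy, the probability that $x$ and $y$ lie in two different balls has the form $g(r/R)$. The gaps between the balls are at least $2R$, so $g(t)=0$ for $t<2$. The variogram of $Y$ is therefore
$$W_Y(r)=\frac23f(0)-\frac43\int_{r/2}^1Rf(r/R)\,dR-\frac{28}{27}\int_0^{r/2}R^2g(r/R)\,dR.$$
A term $t^k$ of $f$, with $k\ne2$, contributes $(r^k-2^{k-2}r^2)/(2-k)$ to the first integral. The second integral is a constant multiple of $r^3$. Thus $W_Y$ is a polynomial, and $W_Y(0)=0$.

The variogram of $Y\triangle F$, and hence of $T$, is $W=W_Y+D_2-2W_YD_2$. Given $i$, a point is a target exactly when its label agrees with that of $a_i$. This gives the mean. ∎

**Lemma 2.** *For suitable constants $\varepsilon,\eta>0$, there is an easy measure $\mu$ such that $\varepsilon\mathcal S+\mu$ is an admissible law.*

**Proof:** *The variogram.* Since $D_k$ has degree $k$ and vanishes at 0, we can write $W$ as a finite sum $\sum_{k\ge1}w_kD_k$. Put
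$$\pi'_k=\pi_k-\varepsilon w_k\quad(k\ge1),\qquad \pi_0'=\pi_0-\varepsilon+\varepsilon\sum_kw_k.$$
For small $\varepsilon$ we have $\pi_k/2\le\pi_k'\le2\pi_k$ for all $k$. The measure $\varepsilon\mathcal S+\sum_k\pi'_kM_k$ has mass 1 and variogram $D$. The following changes to the mosaics preserve both properties.

*Making the mosaics easy.* Call a sample $T$ of $M_k$, $k\ge2$, *thin* if it meets $B(0,3/16)$ but contains no ball of radius $\eta$ inside $B(0,1/4)$. Since the cells are open, the total mass $\beta$ of thin samples under $\sum_{k\ge2}\pi_kM_k$ tends to 0 with $\eta$.

Every arrangement of $k$ hyperplanes has a cell containing a ball of radius $c/k$ inside $B(0,s/4)$. Indeed, for small $c$, the $(c/k)$-neighborhoods of the hyperplanes have too little volume to cover $B(0,s/8)$. For each thin sample, pick such a cell, and complement $T$ if that cell is not a target.

Then translate every sample with $k\ge2$ by an independent vector with a fixed smooth density $\varphi$ supported in $B(0,s/4)$. The variogram on $\Omega$ is unchanged.

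A sample that was not thin now either contains an anchor or misses $U$. In both cases $\tau\le|N|$. A sample that was thin contains a ball of radius $c/k$ inside $Q$, so $\tau\le|N|+Ck^m$. This also holds when $c/k<\delta$, because then $n\le Ck^m$. Since $\sum_k\pi_kk^m<\infty$, these components are easy.

The components $k=0,1$ consist of $\emptyset$, $\Omega$ and half-spaces. A half-space that meets $U$ contains an anchor, so these components are easy however their mass is redistributed.

*Restoring the mean.* The mean on $\Omega$ is now $p+e(x)$, where
$$e(x)=\varepsilon\Bigl(1-p-\frac13\sum_iW(|x-a_i|)\Bigr)+(v*\varphi)(x).$$
Here $v$ is the change caused by complementing, restricted to $B(0,2)$, and $|v|\le2\beta$. We claim that
$$e(x)=E_u\,\psi_u(\langle u,x\rangle),$$
where each $\psi_u$ has supremum and Lipschitz constant at most $C(\varepsilon+\beta)$ on $[-1,1]$, with $C$ independent of $\varepsilon$ and $\eta$.

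For the first term of $e$, use $|x-a|^k=E_u|\langle u,x-a\rangle|^k/E|u_1|^k$. For the second, Fourier inversion in polar coordinates gives the functions
$$t\mapsto c\operatorname{Re}\int_0^\infty\hat v(\omega u)\hat\varphi(\omega u)e^{\mathrm i\omega t}\omega^{m-1}\,d\omega .$$
They satisfy the bounds because $|\hat v|\le C\beta$ and $\hat\varphi$ decays rapidly. This proves the claim.

It follows that
$$e(x)=e_0+\frac12E_u\int_{-1}^1\psi'_u(t)\operatorname{sign}(\langle u,x\rangle-t)\,dt,\qquad|e_0|\le C(\varepsilon+\beta).$$
The measure $\pi_1'M_1$ gives density at least $\pi_1p(1-p)/8$ to each of the two half-spaces determined by $(u,t)$. Transfer the signed density $\psi_u'(t)/2$ from $\{\langle u,x\rangle>t\}$ to its complement. In $\pi_0'M_0$, transfer the signed mass $e_0$ from $\Omega$ to $\emptyset$. These transfers cancel $e$ and preserve the variogram. All weights remain nonnegative if $\varepsilon$ and $\eta$ are small. ∎

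### 3.3 Planting Isolated Targets

Consider the measure $E\bigl[R\,\mathbf 1_{Z\ge1/2}\sum_b\delta_b\bigr]$, where $b$ runs over the packing and $\delta_b$ is a point mass. The lattice has intensity $(4R)^{-m}$. Substituting $R=\rho/Z$ shows that, for radii $\rho\le1/2$, this measure is
$$c\,\rho^{1-m}\,dx\,d\rho\tag{2}$$
in terms of the center $x$ and the radius $\rho$.

A *selection* chooses, measurably, from each packing with $Z\ge1/2$ and radius $\rho=RZ$, a set $H$ of at most $1/(4\rho)$ balls contained in $U$. Restricting the sum above to $b\in H$ gives the *selected measure* $\nu$.

**Lemma 3.** *There is a constant $c_0>0$ such that, for every selection, some admissible law is the sum of $c_0\nu$ and an easy measure. The constants do not depend on the selection.*

**Proof:** We modify $\mathcal S$ in two steps. Both use alternating sums that vanish on low order moments, a device familiar from approximate inclusion-exclusion [10].

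*Removing the other balls.* Fix the packing, keeping only the finitely many balls that meet $\Omega$. For $b\in H$ and $j=0,1,2,3$, let $\Lambda_{b,j}$ be the following activation law: $b$ is the only active ball of $H$, and the balls outside $H$ are active independently with probability $j\theta$. Add to the original activation law the signed measure
$$\frac{\theta}{18}\sum_{b\in H}\bigl(\Lambda_{b,0}-3\Lambda_{b,1}+3\Lambda_{b,2}-\Lambda_{b,3}\bigr).$$
The $\Lambda_{b,j}$-expectation of a function of two activation bits has degree at most two in $j$. Its third difference is zero, so the mass and the variogram of $Y$ are unchanged.

Since $R|H|\le1/2$, the original law contains $\Lambda_{b,j}$, for $j\ge1$, with weight
$$\tfrac13j\theta(1-j\theta)^{|H|-1}\ge j\theta/6.$$
Hence the new law is nonnegative. It gives the event $Y=b$ probability at least $\theta/18$ for each $b\in H$. Forming $T$ from $Y$ as before preserves both formulas of Lemma 1.

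*Removing the background.* With constant probability, the two hyperplanes defining $F$ put $a_1,a_2,a_3$ in different cells. Fix such hyperplanes, and merge their cells into a partition $P_1,P_2,P_3$ of $\Omega$ with $a_i\in P_i$. For $I\subset\{1,2,3\}$, write $P_I=\bigcup_{i\in I}P_i$.

For $b\in H$ and $I\ne\emptyset$, the event $\{Y=b,\ F=P_I,\ i\in I\}$ has conditional probability at least $c_1R$, for a constant $c_1>0$. On this event $T=b\triangle P_I$, since $b$ contains no $a_i$. These events are disjoint. We may therefore add
$$c_1R\sum_{b\in H}\ \sum_{I\subset\{1,2,3\}}(-1)^{|I|}\delta_{b\triangle P_I}$$
and keep a nonnegative law. Any two points miss one of the three parts, so the inner sum vanishes on every function of two labels. Mass, mean and variogram are again unchanged.

After averaging, the terms with $I=\emptyset$ give a constant multiple of $\nu$. Every other target set contains one of the anchors $a_i$. Substituting the modified law for $\mathcal S$ in Lemma 2 completes the proof. ∎

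### 3.4 The Lower Bound

**Proof of Theorem 1, part 1:** Let $X$ consist of $N\cup G$ and enough further points of $Q$ to have size $n$. Define $L$ by $L^m=c_2/\Phi(n)$, where $c_2$ is a small constant. For large $n$ we have $2\delta\le L\le s/8$, and
$$J:=\int_\delta^L\rho^{1-2m}\,d\rho\asymp\Phi(n)^2.$$

For $y\in B(0,s/4)$, select all balls with center in $B(y,L)$ and radius $\rho\in[\delta,L]$. They lie in $B(y,2L)\subset Q$, so a packing contains at most $(2L/\rho)^m$ of them. This is a valid selection, because
$$\rho\,(2L/\rho)^m\le2^mL^m\delta^{1-m}\le Cc_2\le1/4.$$
Let $l_y$ be the field given by Lemma 3.

A searcher who knows $y$ alternates the default order with a coarse-to-fine search of $B(y,2L)$. By (2),
$$\operatorname{opt}(X,l_y)\le C+CL^m\int_\delta^L\rho^{1-m}(L/\rho)^m\,d\rho=C+CL^{2m}J\le C.$$

Now let $y$ be uniform in $B(0,s/4)$. The averaged law gives density at least $cL^m\rho^{1-m}$ to the balls with center in $B(0,s/8)$ and radius in $[\delta,L]$. Each of these balls contains a candidate.

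Fix an ordering and a radius $\rho$. The centers whose balls are hit by the first $t$ queries occupy volume at most $Ct\rho^m$. Hence $\tau\ge c\rho^{-m}$ for at least half of the centers, and
$$E_yE\tau\ge cL^mJ\ge c\,\Phi(n).$$
The inequality persists after averaging over the orderings of a randomized algorithm. Some $y$ therefore has $\operatorname{cost}(A,X,l_y)\ge c\,\Phi(n)$. ∎

## 4 A Search Algorithm Based on Enclosure

In this section the constants depend only on $m$.

### 4.1 Targets Surrounded by Non-targets

The starting point is the identity behind the triangular inequality of Shepp and Matheron for binary fields; see [14].

**Lemma 4.** *Let $\bar y=\sum_{i=1}^k\lambda_iy_i$ be a convex combination of points of $\Omega$, and let $V=\sum_i\lambda_i|y_i-\bar y|^2$. Every admissible field satisfies*
$$\Pr\bigl(l(\bar y)=1,\ l(y_1)=\dots=l(y_k)=0\bigr)\le pkV/2.$$

**Proof:** Let $z$ lie on the segment from $y$ to $y'$, at distances $a$ and $b$ from its ends. Since the labels are binary,
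$$\begin{aligned}\Pr\bigl(l(y)=l(y')\ne l(z)\bigr)&=\tfrac12\bigl(D(a)+D(b)-D(a+b)\bigr)\\&=p(1-p)(1-e^{-a})(1-e^{-b})\le pab.\end{aligned}\tag{3}$$

We use induction on $k$. The case $k=1$ is trivial. For $k\ge2$, assume that $\lambda=\lambda_k\le1/k$. Let $y'$ and $V'$ be the mean and variance of the other points, with renormalized weights. Then $\bar y$ lies between $y_k$ and $y'$, at distances satisfying
$$ab=\lambda(1-\lambda)|y_k-y'|^2,\qquad V=ab+(1-\lambda)V'.$$
Apply (3) to the case $l(y')=0$ and the induction hypothesis to the case $l(y')=1$. The probability is at most $pab+p(k-1)V'/2$. Since $k-1\le k(1-\lambda)$, this is at most $pkV/2$. ∎

### 4.2 The Algorithm: Farthest from the Labeled Convex Hull – FLCH

Lemma 4 suggests approximating every candidate by a convex combination of labeled points that has small variance. The lifting to a paraboloid, standard in computational geometry [6], measures the approximation error and the variance together.

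- *Map each candidate $x$ to $\tilde x=(x,|x|^2)\in\mathbb R^{m+1}$.*
- *Query an arbitrary candidate.*
- *Until a target is found, query the candidate whose lifted point is farthest from the convex hull of the lifted points already queried.*

Each distance is computed by a convex quadratic program.

Let $v_1,v_2,\dots$ be the lifted queries when all answers are negative. Put $K_j=\operatorname{conv}(v_1,\dots,v_j)$ and $d_j=\operatorname{dist}(v_{j+1},K_j)$. Adding the farthest point is a known way to approximate a convex body [2,9], and the next estimate belongs to that theory. We include a proof, which uses the packing argument of [3,5].

**Lemma 5.** *For $1\le j<n$, $d_j\le Cj^{-2/m}$.*

**Proof:** The distances $d_j$ are nonincreasing and less than 3. They are positive by strict convexity of the paraboloid.

Let $K=K_n$, and let $u_{i+1}$ be the unit vector pointing to $v_{i+1}$ from its nearest point in $K_i$. The value $\langle u_{i+1},v_{i+1}\rangle$ exceeds the maximum of $\langle u_{i+1},\cdot\rangle$ on $K_i$ by $d_i$. All of $K$ is within $d_i$ of $K_i$, so $v_{i+1}$ maximizes this functional on $K$.

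Consequently, $\langle u_{i'}-u_i,v_{i'}-v_i\rangle\ge d_j$ whenever $2\le i<i'\le j+1$. The $j$ points $v_i+u_i$, $2\le i\le j+1$, are thus at least $2\sqrt{d_j}$ apart. Each is at distance exactly 1 from $K$.

The balls of radius $t=\sqrt{d_j}/2<1$ around these points are disjoint and lie in the shell $1-t\le\operatorname{dist}(\cdot,K)\le1+t$. By Steiner's formula, the shell has volume at most $Ct$. Hence $jt^{m+1}\le Ct$, which is the claim. ∎

### 4.3 The Performance of FLCH

**Proof of Theorem 1, part 2:** Fix $x\in X$ and $j<n$. By Carathéodory's theorem, $\tilde x$ is within $d_j$ of a convex combination of at most $m+2$ lifted points among the first $j$ queries. The mean and variance of the corresponding combination in $\Omega$ satisfy
$$|x-\bar y|\le d_j,\qquad V=\sum_i\lambda_i|y_i|^2-|\bar y|^2\le d_j+|x|^2-|\bar y|^2\le3d_j.$$
Also, $\Pr(l(x)\ne l(\bar y))\le2pd_j$. Lemmas 4 and 5 give
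$$\Pr\bigl(l(x)=1\text{ and the first }j\text{ queries fail}\bigr)\le Cp\,j^{-2/m}.\tag{4}$$

Let $\tau$ and $\tau^*$ be the search times of FLCH and of an optimal ordering. For $1\le2^i<n$, put
$$E_i=\{2^i<\tau\le2^{i+1}\},\qquad q_i=\Pr(E_i),\qquad\alpha_i=Cp\,2^{-2i/m}.$$
By (4) and a union bound, $\Pr(E_i,\ \tau^*\le t)\le t\alpha_i$ for all $t\ge0$. The events $E_i$ are disjoint, so
$$E\tau^*\ge\sum_i\int_0^\infty(q_i-t\alpha_i)_+\,dt=\sum_i\frac{q_i^2}{2\alpha_i}.$$
Since $\sum_i4^i\alpha_i\le Cp\,\Phi(n)^2$, the Cauchy–Schwarz inequality yields
$$E\tau\le p+2\sum_i2^iq_i\le p+C\,\Phi(n)\sqrt{p\,E\tau^*}.$$
Divide by the probability that $X$ contains a target, which is at least $p$. This gives $\operatorname{cost}\le1+C\Phi(n)\sqrt{\operatorname{opt}}$. The term 1 is absorbed because $\operatorname{opt}\ge1$. ∎

## 5 FLNN and VSLE under the Stochastic Model

Both algorithms of [1] start from a uniformly random candidate. FLNN then queries the candidate farthest from all labeled ones.

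After negative answers on a set $S$, the estimate used by VSLE is $p(1-h_S(x))$. Here $h_S$ is the unique linear combination of the functions $e^{-|x-y|}$, $y\in S$, that equals 1 on $S$. Thus VSLE queries an unlabeled minimizer of $h_S$. Multiplying the covariance by a constant does not affect this choice.

**Theorem 2.** *Fix $m\ge2$ and $p$. For all large $n$, and however ties are broken:*

1. *Some candidate set of size $n$ and some admissible field have $\operatorname{opt}\le C$, while FLNN costs at least $c\,n^{1-1/(2m-1)}$.*
2. *Some candidate set of size $n$ and some admissible field have $\operatorname{opt}\le6$, while VSLE costs at least $cn$.*

**Proof:** 1. FLNN postpones any candidate that has a close labeled neighbor, so we place the targets in close pairs. Let
$$k=\lceil n^{1/(2m-1)}\rceil,\qquad\rho_0=c_3k^{-1/m},$$
where $c_3$ is a small constant. Let $\Delta\asymp n^{-1/m}$ be one third of the spacing of $G$. Then $\Delta/\rho_0\to0$, $k\Delta\to0$ and $k^2\Delta\rho_0\asymp1$.

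Fix a ball $U'\subset U$ of constant radius that is disjoint from $Q\cup N$. Draw $z_1,\dots,z_k$ independently and uniformly from the concentric ball of half the radius. Call the points $z_i\pm\Delta e_1/2$ a pair of *twins*. Let $X$ consist of $N$, $G$, the twins, and further points of $Q$.

Call a ball *eligible* if its radius is in $[\rho_0,2\rho_0]$ and it contains exactly one twin. For large $n$, such a ball lies in $U'$ and contains no other candidate. From each packing with $Z\ge1/2$, select all eligible balls if there are at most $1/(8\rho_0)$ of them, and none otherwise.

For a twin $x$, consider the balls in this range of radii that contain $x$ but not its partner. Under (2) they have mass $q\asymp\Delta\rho_0$, the same for every twin. We bound the part of this mass that is not selected.

Fix the pair of $x$, the packing, and such a ball in the packing. Over the positions of the other pairs, the ball contains another twin with probability at most $Ck\rho_0^m=Cc_3^m$. Each other pair accounts for at most two eligible balls. It accounts for none unless its center is within $\Delta$ of the boundary of a ball of the packing, which has probability at most $C\Delta/\rho_0$. By Markov's inequality, there are too many eligible balls with probability at most $Ck\Delta$.

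For small $c_3$ and large $n$, the expected unselected mass is therefore at most $q/4$ per twin. Fix positions for which its total over the $2k$ twins is at most $kq/2$, and apply Lemma 3. Alternating the default order with a list of the twins gives $\operatorname{opt}\le C+Ck^2q\le C$.

When FLNN queries the second twin of a pair, every candidate is within $\Delta$ of a labeled one. The grid points are at least $3\Delta$ apart, so at least $|G|\ge cn$ queries have already been made. For any starting point, the selected balls containing the $k$ second twins have mass at least $kq/2$. Hence $E\tau\ge cnkq\ge cn/k$.

2. Let $X$ consist of the center 0, the four corners $\pm e_1/2,\ \pm e_2/2$ of a square, and the points $(1/2-i\zeta)e_1$ for $1\le i\le n-5$. Here $\zeta>0$ will be small in terms of $n$. The candidates other than 0 form four clusters, three of them singletons.

In the limit $\zeta\to0$, solving the linear systems gives the following values, rounded to three decimals.

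| Labeled set $S$ | Least $h_S$ at an unlabeled corner | $h_S(0)$ |
|---|---|---|
| One corner | 0.368, at the opposite corner | 0.607 |
| Two opposite corners | 0.721 | 0.887 |
| Three corners | 0.726 | 0.960 |
| Four corners | – | 1.031 |

The last entry is $4e^{-1/2}/(1+2e^{-1/\sqrt2}+e^{-1})$. During these steps $h_S$ tends to 1 on the clusters already visited. Thus, for small $\zeta$ and any start other than 0, the first four queries form a set $S_0$ with one point in each cluster.

We claim that further queries hardly change the estimate. Let $S_0\subset S\subset X\setminus\{0\}$. The norm of the reproducing kernel Hilbert space of $e^{-|x-y|}$ dominates the supremum norm, and it is equivalent to the Sobolev norm of order $(m+1)/2$ on $\mathbb R^m$ [15, Ch. 10]. In this space, $h_S-h_{S_0}$ is the interpolant of $1-h_{S_0}$ on $S$ of least norm.

The function $h_{S_0}$ has a bounded Lipschitz constant, so the interpolated values are at most $Cn\zeta$ in absolute value. A smooth bump of height 1 and radius $\zeta/2$ has norm at most $C\zeta^{-1/2}$. Interpolating by such bumps shows that
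$$\|h_S-h_{S_0}\|_\infty\le Cn^2\sqrt\zeta.$$
For small $\zeta$, we therefore have $h_S(0)>1.02$, while $h_S<1.01$ at every other candidate. VSLE queries the center last.

Now take the field $\sum_k\pi_kM_k$. With probability at least $c$, there are exactly two hyperplanes, the cell of the center avoids all four clusters, and this is the only target cell. VSLE therefore costs at least $cn$.

On the other hand, querying the center and the corners first finds any target within five queries, unless the labels in the large cluster differ. They differ with probability at most $nD(\zeta)\le n\zeta$. Hence $\operatorname{opt}\le5+n^2\zeta/p\le6$ for small $\zeta$. ∎

Note that in the last example, the task whose only target is the center has minimum cover size 5 in the sense of [1]. FLNN solves it within five queries, while VSLE needs $n$ unless it starts at the target. The search time of VSLE thus has no bound in terms of the cover size alone, even in the plane.

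## 6 Discussion

Under exponential correlation, second order statistics nearly suffice for an optimal search when there is a single feature. With two features, the unavoidable loss is already of order $\sqrt n$. FLCH attains this order, whereas FLNN can lose $n^{2/3}$ and VSLE can lose $n$, up to constants. Alternating FLCH with FLNN keeps both the guarantee of Theorem 1 and the cover bound of [1], each within a factor of 2.

FLCH does not use the covariance function, and its analysis needs only $D(r)\le Cpr$ and $D(a)+D(b)-D(a+b)\le Cpab$. Part 2 of Theorem 1 therefore holds for every correlation that is a $C^2$ function of the distance on $[0,2]$, with a constant depending on that function.

These are worst-case results for the first target, with $m$ and $p$ fixed. They do not contradict the good empirical performance of VSLE in [1], where $n$ is small and the feature vectors are often long. Two questions remain. We have not determined how the price depends on $m$ and $p$ when they vary with $n$. Also, Lemma 4 uses labels at points that are not candidates. If the covariance is prescribed only on $X$, our lower bounds still apply, but we do not know whether they remain tight.
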